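# Optimal Rates for Offline Goal-Conditioned Reinforcement Learning via Shifted $f$-Advantage Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline goal-conditioned reinforcement learning (GCRL) can be reduced to a weighted regression whose target is the optimal policy $\pi^*$ of an $f$-divergence regularized problem. Ma et al. proved that this regression, GoFAR, falls short of the return of $\pi^*$ by $O(MH^2\sqrt{L/N})$. Here $M$ bounds the occupancy ratio, $H=1/(1-\gamma)$, $L=\ln(|\Pi|/\delta)$, and $N$ is the sample size. We determine the optimal rate for this problem. GoFAR itself achieves $O(H^{3/2}\sqrt{ML/N})$, and no learner confined to the policy class $\Pi$ does better. Subtracting a constant from the regression weights, and tilting $\Pi$ accordingly, gives the rate $1/N$ whenever $f'(0)=-\infty$. For the reverse KL and Jeffreys divergences the bound is $O(H^3ML/N)$, and we prove a matching lower bound. If $f'(0)$ is finite, as for $\chi^2$, then for long horizons no learner beats $N^{-1/2}$. The $1/N$ rate persists when the weights are learned from bounded realizable classes under unknown stochastic dynamics.

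## 1 Introduction

Offline GCRL asks an agent to learn to reach many goals from a fixed log of transitions. The GoFAR algorithm of Ma, Yan, Jayaraman and Bastani [1] does so in two stages. It first solves the dual of an $f$-divergence regularized occupancy problem, which yields a weight $w$ called the $f$-advantage. It then fits a policy by $w$-weighted maximum likelihood. The main theorem of [1] (Theorem 4.1 there) takes $w$ to be exact and assumes $w\le M$, $|r|\le R$ and $\pi^*\in\Pi$. It states that, with probability at least $1-\delta$,

$$J(\pi^*)-J(\hat\pi)\le 2RMH^2\sqrt{L/N}.\tag{1}$$

We call the left side the *regret*.

The exponent in (1) looks unavoidable. The policy $\pi^*$ maximizes a regularized objective and not the return $J$, so an estimation error of order $N^{-1/2}$ changes the return at first order.

In this paper, we show that the first-order loss can be offset. Moving the target away from the data distribution increases its return. The optimality conditions of the regularized problem bound the variance behind the first-order loss by a multiple of this increase, so only a second-order loss remains. The move amounts to replacing $w$ by $(w-t)_+$ for a constant $t$, and we call the method *shifted $f$-advantage regression*.

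The table gives the resulting rates for fixed $f$ and $R$ and large $H$, omitting the trivial bound $O(H)$. The last four rows have both upper and lower bounds, the latter in the parameter range of Theorem 4.3.

| Setting | Regret |
|---|---|
| GoFAR, bound of [1] | $MH^2\sqrt{L/N}$ |
| GoFAR, and the best learner with output in $\Pi$; any $f$ | $H^{3/2}\sqrt{ML/N}$ |
| Best learner; $\chi^2$ | $H^{3/2}\sqrt{ML/N}$ |
| Best learner; KL | $\min\{H^{3/2}\sqrt{ML/N},\ e^{\Theta(RH)}H^2ML/N\}$ |
| Best learner; reverse KL or Jeffreys | $\min\{H^{3/2}\sqrt{ML/N},\ H^3ML/N\}$ |

Our contributions are:

1. A $1/N$ guarantee for shifted regression that needs no gap condition and no lower bound on $w$. The same analysis improves (1) by a factor of order $\sqrt{MH}$ for GoFAR itself.
2. Lower bounds that identify exactly which divergences admit the $1/N$ rate at long horizons.
3. A $1/N$ guarantee with learned weights, without Bellman completeness, a model class or a known behavior policy.

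## 2 Related Work

**Offline GCRL and Regularized Occupancy Matching.** Zhan et al. [3] learn the dual value function and the occupancy ratio from realizable classes and obtain regret $O(N^{-1/4})$ against the regularized optimum. Zhu and Zhang [2] analyze a variant of GoFAR with $\chi^2$ regularization. Their weight error is $O(N^{-1/4})$, and they use a model class for stochastic dynamics. Rashidinejad et al. [4] and Ozdaglar et al. [5] obtain $N^{-1/2}$ against the unregularized optimum under further assumptions. Our comparator is the regularized optimum throughout, as in [1].

**Behavior Cloning and Fast Rates.** Foster, Block and Misra [6] give variance-dependent Hellinger bounds for cloning from expert trajectories, and show that $N^{-1/2}$ is necessary for general stochastic experts. Their analysis is the closest precedent for Lemma B.1 and for our $N^{-1/2}$ bounds. Rates of order $1/N$ are known when a policy is regularized toward a reference policy and the error is measured in the *regularized* objective [7, 8, 9]. There the first-order term vanishes because the comparator maximizes the objective. For the regret in (1) it does not vanish.

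**Improvement by Reweighting.** That reweighting a policy can raise its return goes back to Dayan and Hinton [10]. Frans et al. [11] improve goal-conditioned policies by extrapolating away from the behavior policy in log-probability space. We extrapolate linearly in occupancy space and use the gain to cancel statistical error.

## 3 Problem Formulation

**Goal-Conditioned Reinforcement Learning.** The state, goal and action spaces are finite, and no bound depends on their sizes. We write $x=(s,g)$ for a state together with its goal, which stays fixed along a trajectory. Let $\mu_0$ be the initial law of $x$, let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$, and assume $|r(x)|\le R$ with $R>0$. Set $\mathcal TF(x,a)=\mathbb E[F(x')\mid x,a]$. For a signed measure $d$, write $d[F]$ for the integral of $F$, and $d(x)=\sum_a d(x,a)$.

A policy $\pi$ has value function $V^\pi$, normalized discounted occupancy $d^\pi$, and return $J(\pi)=\mu_0[V^\pi]=H\,d^\pi[r]$. Occupancies are the nonnegative solutions of the Bellman flow constraint

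$$d[F-\gamma\mathcal TF]=(1-\gamma)\mu_0[F]\qquad\text{for all functions }F(x).\tag{2}$$

**Offline GCRL.** As in [1, 2], the data distribution $d^O$ is the occupancy of an unknown data-collecting process started from $\mu_0$. In particular, it satisfies (2). We observe $N$ independent transitions $(x_i,a_i,x_i')$ with $(x_i,a_i)\sim d^O$, together with their rewards.

**The $f$-Advantage.** Let $f$ be $C^2$ on $(0,\infty)$ with $f''>0$. We normalize $f(1)=f'(1)=0$ and define $f(0)$ and $f'(0)$ as limits. We call $f$ *steep* if $f'(0)=-\infty$. For $y\le0$, let $f_\star'(y)$ be the solution $z$ of $f'(z)=y$, or $0$ if $y\le f'(0)$.

| Divergence | $f(z)$ | $f'_\star(-y)$ for $y\ge0$ |
|---|---|---|
| $\chi^2$ | $(z-1)^2/2$ | $(1-y)_+$ |
| KL | $z\ln z-z+1$ | $e^{-y}$ |
| Reverse KL | $z-1-\ln z$ | $1/(1+y)$ |
| Jeffreys | $(z-1)\ln z$ | between $1/(1+y)$ and $2/(2+y)$ |

The Jeffreys divergence dominates KL, so it is also compatible with the state-matching derivation in [1].

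The comparator $\pi^*$ is a policy whose occupancy $d^*$ solves

$$\max\ d[r]-d^O\big[f(d/d^O)\big]\quad\text{over occupancies } d\ll d^O.\tag{P}$$

The $f$-advantage is a nonnegative function $w$ equal to $d^*/d^O$ on the support of $d^O$. There is a dual value function $V^*$ whose advantage $u:=r+\gamma\mathcal TV^*-V^*$ satisfies, on that support,

$$u=f'(w)\ \text{ where } w>0,\qquad u\le f'(0)\ \text{ where } w=0.\tag{3}$$

See Appendix A. Until Section 4.5 we treat the function $w$ as given, as does (1).

## 4 Shifted $f$-Advantage Regression

We first describe the algorithm (Section 4.1) and the inequality behind it (Section 4.2). We then give upper and lower bounds (Sections 4.3–4.4) and treat learned weights (Section 4.5). All proofs are in Appendix B.

### 4.1 Algorithm

Call a shift $t\in[0,1/2]$ *admissible* if $f'(t)\le-8RH$, or if $w\ge t$ on the support of $d^O$. The choice

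$$t_f:=\min\{1/2,\ f_\star'(-8RH)\}$$

is always admissible. It depends only on $f$ and $RH$, and it is positive when $f$ is steep.

For $t>0$, define the tilted policy

$$\pi^t(a\mid x)\ \propto\ \pi(a\mid x)\,\big(1-t/w(x,a)\big)_+ .$$

The factor is zero where $w=0$. If the normalizer vanishes at $x$, we keep $\pi(\cdot\mid x)$. Set $\pi^0=\pi$.

> **Algorithm 1 (Shifted $f$-Advantage Regression).**
> 1. Choose an admissible $t$, for example $t_f$, and form $\Pi^t=\{\pi^t:\pi\in\Pi\}$.
> 2. Return $\hat\pi\in\arg\max_{\pi\in\Pi^t}\sum_{i=1}^N\big(w(x_i,a_i)-t\big)_+\ln\pi(a_i\mid x_i)$, with $0\ln0=0$.

For $t=0$ this is the GoFAR policy step. For $t>0$ the returned policy also evaluates $w$ when it acts.

### 4.2 Quadratic Regret Property

The regression in Algorithm 1 targets the measure $\nu_t:=(w-t)_+\,d^O/(1-t)$. For a nonnegative measure $\nu$, define the Hellinger error of a policy by

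$$h^2(\nu,\pi):=\sum_{x,a}\Big(\sqrt{\nu(x,a)}-\sqrt{\nu(x)\pi(a\mid x)}\Big)^2 .$$

We also need a constant that depends only on $f$ and $R$:

$$\kappa:=\sup_{z>0,\ z\ne1}\frac{z\min\{|f'(z)|,R\}}{|z-1|}\ \le\ 2\max\Big\{R,\ \max_{[1/2,2]}f''\Big\}.$$

**Proposition 4.1.** *Let $t$ be admissible. For every policy $\pi$, with $h=h(\nu_t,\pi)$ and the convention $\kappa/0=\infty$,*

$$J(\pi^*)-J(\pi)\le\min\Big\{16RH^{3/2}h,\ \ \Big(46R+\frac{144\kappa}{t}\Big)H^2h^2\Big\}.$$

To see where the square comes from, let $\Gamma=d^*[r]-d^O[r]$. Extrapolation gains about $t\Gamma$ in average reward. Discarding the negative weights costs at most half of this gain, because pairs with $w<t$ contribute heavily to $\Gamma$. The first-order estimation loss is $O(h\sqrt{H\kappa\Gamma})$. It exceeds the remaining gain by at most $O(H\kappa h^2/t)$, whatever the value of $\Gamma$.

### 4.3 Performance Guarantee

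**Theorem 4.2.** *Assume $d^*/d^O\le M$, $|r|\le R$ and $\pi^*\in\Pi$ with $\Pi$ finite. Let $t$ be admissible, $\delta\in(0,1)$ and $L=\ln(|\Pi|/\delta)$. With probability at least $1-\delta$, Algorithm 1 returns a policy with*

$$J(\pi^*)-J(\hat\pi)\le\min\Bigg\{32RH^{3/2}\sqrt{\frac{ML}{N}},\ \ \Big(184R+\frac{576\kappa}{t}\Big)\frac{H^2ML}{N}\Bigg\}.$$

At $t=0$, this improves (1) by a factor of order $\sqrt{MH}$ for the same algorithm. At $t=t_f$, it gives the rate $1/N$ for every steep $f$. The theorem requires no bound on $V^*$, and $w$ may be arbitrarily close to zero.

### 4.4 Optimality

A *learner* is any randomized map from the sample to a policy.

**Theorem 4.3.** *There are $c>0$ and $H_0$, depending only on $f$ and $R$, with the following property. Let $H\ge H_0$, $N\ge1$ and $\delta\in(0,1/16]$. Let $M\ge2$ satisfy $f'(M)\le RH/24$. Let $k\ge2$ be a power of two with $k\le1/\delta$ or $k\ge(64N)^2$, and put $L=\ln(k/\delta)$.*

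*(a) There is a family of instances that satisfy the assumptions of Theorem 4.2 and share the same $r,\mu_0,V^*,w$ and $\Pi$, with $|\Pi|=k$, such that every learner has, on some instance and with probability greater than $\delta$,*

$$J(\pi^*)-J(\hat\pi)\ge c\,\min\Bigg\{H,\ \ H^{3/2}\sqrt{\frac{ML}N},\ \ \frac{H^2ML}{f_\star'(-RH/8)\,N}\Bigg\}.$$

*The last term is $+\infty$ if its denominator vanishes.*

*(b) For learners whose output lies in $\Pi$, the same statement holds without the last term.*

Since $r,\mu_0,V^*$ and $w$ are shared, the bound applies to learners that know them. Up to factors depending on $f$ and $R$, the upper and lower bounds differ only in that one evaluates $f'_\star$ at $-8RH$ and the other at $-RH/8$. This gives the table in Section 1. Part (b) shows that the fast rate requires leaving the class $\Pi$.

**Corollary 4.4.** *Fix $f$ and $R$, and let $H$ be sufficiently large in terms of them. Fix $M\ge2$, $\delta\le1/16$ and a bound of at least $2$ on $|\Pi|$. As $N\to\infty$, the smallest regret that can be guaranteed with probability $1-\delta$ is $\Theta(N^{-1})$ if $f$ is steep and $\Theta(N^{-1/2})$ otherwise.*

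This follows from Theorem 4.2 with $t=t_f$ and Theorem 4.3(a) with $M=k=2$.

### 4.5 Learning the $f$-Advantage

We now drop the assumption that $w$ is given.

**Theorem 4.5.** *Let $\mathcal V,\mathcal W,\Pi$ be finite classes containing $V^*,w,\pi^*$, respectively. Assume that functions in $\mathcal V$ take values in $[-V_{\max},V_{\max}]$ and functions in $\mathcal W$ take values in $[w_{\min},M]$, where $0<w_{\min}\le1$. There is a learner that uses only the sample, these classes, $f$, $\gamma$ and these bounds, and that with probability at least $1-\delta$ achieves*

$$J(\pi^*)-J(\hat\pi)\le C\,\frac{\ln(4|\mathcal V||\mathcal W||\Pi|/\delta)}{N}.$$

*Here $C$ is polynomial in $R,H,M,V_{\max},\kappa,1/w_{\min}$ and the maxima of $f''$ and $1/f''$ on $[w_{\min},M]$.*

For steep $f$, the lower bound on $\mathcal W$ is no extra assumption. By (3), $w\ge f_\star'(-R-2V_{\max})>0$ on the support of $d^O$, so the class can be clipped at this level.

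The realizability assumptions and the comparator are those under which Zhan et al. [3] obtain $N^{-1/4}$. Their result does not require $w_{\min}>0$ or that $d^O$ be an occupancy. Theorem 4.3 shows that for non-steep $f$, a rate faster than $N^{-1/2}$ is impossible if the first requirement is dropped.

## 5 Conclusion

At long horizons, the optimal rate of $f$-advantage regression is determined by the slope of $f$ at zero. An infinite slope allows the rate $1/N$, which a shift of the weights attains. A finite slope forces $N^{-1/2}$, and GoFAR is then already optimal.

These guarantees are one-sided and, like (1), compare with the regularized optimum. We have not determined the constant in the exponent for KL, the exact rate outside the parameter range of Theorem 4.3, or the best $C$ in Theorem 4.5.

# Appendix

## A Additional Technical Background

### A.1 Optimality Conditions

Problem (P) maximizes a strictly concave, upper semicontinuous function over a compact polytope that contains $d^O$. Hence $d^*$ exists and is unique.

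If $f'(0)$ is finite, the objective is $C^1$ and the constraints are linear, so the KKT conditions hold. These are (3), where $V^*$ is the multiplier of the flow equalities and has no sign restriction.

If $f$ is steep, then $w>0$ on the support of $d^O$. Otherwise either the objective at $d^*$ would be $-\infty$, or its derivative toward $d^O$ would be $+\infty$. The Lagrange conditions then give (3).

Conversely, suppose an occupancy $wd^O$ satisfies (3) for some $V^*$. For any other occupancy $w'd^O$, convexity and (2) give

$$d^O[f(w')-f(w)]\ge d^O[u(w'-w)]=d^O[r(w'-w)].$$

So $wd^O$ solves (P).

### A.2 Two Standard Inequalities

*Bernstein's inequality.* If $Z_1,\dots,Z_N$ are i.i.d. with $|Z_i|\le b$ and $\mathbb EZ_i^2\le s$, then with probability at least $1-e^{-L}$,
$$\frac1N\sum_iZ_i-\mathbb EZ_1\le\sqrt{2sL/N}+2bL/N.$$

*The Bretagnolle–Huber inequality.* For probability measures $P,Q$ and any event $E$, we have $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

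## B Proofs

### B.1 Proof of Proposition 4.1

The first lemma is a performance bound for measures that only approximately satisfy the flow constraint. It combines a Hellinger expansion in the spirit of [6], a total-variance argument as in [12], and potential-based shaping [13]. Write $|n|$ for the total mass of a nonnegative measure $n$.

**Lemma B.1.** *Let $\nu,n\ge0$ be measures such that $\nu-n$ satisfies (2). Let $|W|\le2RH$ and $r+\gamma\mathcal TW-W=u_1+u_2$. Put $K=\nu[u_1^2+6R|u_2|]$. For every policy $\pi$, with $h=h(\nu,\pi)$,*

$$\big|(\nu-n)[r]-J(\pi)/H\big|\le4h\sqrt{HK}+46RHh^2+4RH|n|.$$

*Proof.* Let $A=r+\gamma\mathcal TV^\pi-V^\pi$. Then $|A|\le2RH$ and $\sum_a\pi(a\mid x)A(x,a)=0$. Define

$$B=\sum_x\Big|\sum_a\nu(x,a)A(x,a)\Big|,\qquad \sigma^2=\nu[A^2].$$

By (2) applied to $V^\pi$,

$$\big|(\nu-n)[r]-J(\pi)/H\big|=\big|(\nu-n)[A]\big|\le B+2RH|n|.\tag{4}$$

Put $\alpha=\sqrt{\nu(x,a)}$ and $\beta=\sqrt{\nu(x)\pi(a\mid x)}$. The inner sum in $B$ equals $\sum_a(\alpha^2-\beta^2)A$. Since $\alpha^2-\beta^2=2\alpha(\alpha-\beta)-(\alpha-\beta)^2$, Cauchy–Schwarz gives

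$$B\le2h\sigma+2RHh^2.\tag{5}$$

To bound $\sigma$, let $F=V^\pi-W$. Both $|F|$ and $|F+A|$ are at most $3RH$, and

$$F+A-u_2=(1-\gamma)(Hu_1)+\gamma\mathcal TF .$$

Square this identity and apply Jensen's inequality on the right:

$$F^2+2FA+A^2-6RH|u_2|\le Hu_1^2+\gamma\mathcal T(F^2).$$

We integrate against $\nu$. By (2),

$$\nu[\gamma\mathcal T(F^2)-F^2]=-(1-\gamma)\mu_0[F^2]+n[\gamma\mathcal T(F^2)-F^2]\le9R^2H^2|n|.$$

Also $|\nu[FA]|\le3RHB$, because $F$ does not depend on the action. Therefore

$$\sigma^2\le HK+9R^2H^2|n|+6RHB .$$

Substitute this into (5), using $6h\sqrt{|n|}\le|n|+9h^2$ and $2h\sqrt{6RHB}\le B/2+12RHh^2$. We get

$$B\le4h\sqrt{HK}+46RHh^2+2RH|n|.$$

Together with (4), this proves the lemma. ∎

The natural potential is $V^*$, but it need not be bounded by $2RH$. The next lemma controls the effect of clipping it.

**Lemma B.2.** *Let $W$ be $V^*$ clipped to $[-2RH,2RH]$. Let $u_1$ be $u$ clipped to $[-R,R]$, and let $u_2=r+\gamma\mathcal TW-W-u_1$. Then*

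$$d^*[u_1^2+6R|u_2|]\le18\,d^*\big[|u|\min\{|u|,R\}\big].$$

*Proof.* Let $D_\pm=(\pm V^*-2RH)_+$ and $e_\pm=D_\pm-\gamma\mathcal TD_\pm$. Then $W=V^*-D_++D_-$, so $u_2=(u-u_1)+e_+-e_-$. By the definition of $u$,

$$\pm V^*-2RH=\pm r\mp u-2R+\gamma\mathcal T(\pm V^*-2RH)\le(\mp u-R)_++\gamma\mathcal TD_\pm .$$

The right side is nonnegative, so it also bounds $D_\pm$. Hence $e_\pm\le(\mp u-R)_+$.

By (2), $d^*[e_\pm]=(1-\gamma)\mu_0[D_\pm]\ge0$. The negative part of $e_\pm$ therefore has no larger integral than its positive part, and

$$d^*[|e_\pm|]\le2\,d^*[(\mp u-R)_+].$$

It follows that $d^*[|u_2|]\le3\,d^*[(|u|-R)_+]$. Finally, $u_1^2+18R(|u|-R)_+\le18|u|\min\{|u|,R\}$ pointwise. ∎

*Proof of Proposition 4.1.* Both $d^*$ and $d^O$ satisfy (2), and by (3) the sign of $u$ is that of $w-1$. Thus

$$\Gamma:=d^*[r]-d^O[r]=d^O[(w-1)u]=d^O\big[|w-1|\,|u|\big]\ge0.\tag{6}$$

Let $\nu=\nu_t$, $n=(t-w)_+d^O/(1-t)$ and $\theta=t/(1-t)$. The signed measure $\nu-n=(d^*-td^O)/(1-t)$ satisfies (2), and

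$$(\nu-n)[r]=d^*[r]+\theta\Gamma .$$

We claim that $4RH|n|\le\theta\Gamma/2$. If $w\ge t$ on the support of $d^O$, then $n=0$. Otherwise admissibility gives $f'(t)\le-8RH$. At every supported pair with $w<t$ we then have $|u|\ge8RH$ by (3), so

$$t-w\le t(1-w)\le\frac{t\,|w-1|\,|u|}{8RH}.$$

Integrating and using (6) proves the claim. Lemma B.1 now gives, for any valid choice of $W,u_1,u_2$,

$$\frac{J(\pi^*)-J(\pi)}H\le-\frac{\theta\Gamma}2+4h\sqrt{HK}+46RHh^2.\tag{7}$$

*First bound.* Take $W=0$, $u_1=r$ and $u_2=0$. Since $\nu\le2d^*$, we have $K\le2R^2$. The regret is also at most $2RH$. It is therefore at most

$$RH\Big(4\sqrt{2H}\,h+\min\{2,46Hh^2\}\Big)\le\big(4\sqrt2+\sqrt{92}\big)RH^{3/2}h\le16RH^{3/2}h .$$

*Second bound.* Let $t>0$ and take $W,u_1,u_2$ from Lemma B.2. By (3) and the definition of $\kappa$, we have $w\min\{|u|,R\}\le\kappa|w-1|$ on the support of $d^O$. Using $\nu\le d^*/(1-t)$ and (6),

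$$K\le\frac{18\kappa\Gamma}{1-t}=\frac{18\kappa\,\theta\Gamma}{t}.$$

Hence $4h\sqrt{HK}\le\theta\Gamma/2+144\kappa Hh^2/t$. Substituting into (7) cancels $\Gamma$ and completes the proof. ∎

### B.2 Proof of Theorem 4.2

We use a weighted version of the usual Hellinger bound for maximum likelihood [14].

**Lemma B.3.** *Let $0\le\omega\le M'$ be a fixed function and $\nu=\omega d^O$. Suppose a finite class $\Pi'$ contains a policy $\bar\pi$ with $\nu(x,a)=\nu(x)\bar\pi(a\mid x)$. With probability at least $1-\delta$, every maximizer $\hat\pi\in\Pi'$ of $\sum_i\omega(x_i,a_i)\ln\pi(a_i\mid x_i)$ satisfies*
$$h^2(\nu,\hat\pi)\le2M'\ln(|\Pi'|/\delta)/N.$$

*Proof.* Fix $\pi\in\Pi'$. Let $Z=(\pi/\bar\pi)^{\omega/(2M')}$, with $Z=1$ where $\omega=0$. For $y\ge0$ and $s\in(0,1]$ we have $y^s\le1+s(y-1)$. Hence

$$d^O[Z]\le1+\frac1{M'}\,\nu\Big[\sqrt{\pi/\bar\pi}-1\Big]=1-\frac{h^2(\nu,\pi)}{2M'} .$$

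If $\pi$ is a maximizer, then $\prod_iZ(x_i,a_i)\ge1$. By Markov's inequality, this has probability at most $\exp(-Nh^2(\nu,\pi)/(2M'))$. Take a union bound over the policies that violate the conclusion. ∎

*Proof of Theorem 4.2.* Take $\omega=(w-t)_+/(1-t)$, which is at most $2M$ on the support of $d^O$. At every $x$ with $\nu_t(x)>0$, the policy $(\pi^*)^t\in\Pi^t$ is proportional to $d^O(x,\cdot)(w(x,\cdot)-t)_+$. Lemma B.3 therefore gives $h^2(\nu_t,\hat\pi)\le4ML/N$ with probability at least $1-\delta$. Apply Proposition 4.1. ∎

### B.3 Proof of Theorem 4.3

The instances have one goal and two actions. We hide the transitions behind a random partition of a large set of states, a device used in [15].

**Parameters.** Choose $\lambda\in(0,1/2]$ with $|f'|\le R/2$ on $[1-\lambda,1+\lambda]$. Set

$$\Delta=f'(1+\lambda)-f'(1+\lambda/2)\in(0,R/2],\qquad c_1=128R/\Delta,\qquad m=f_\star'(-RH/8).$$

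Since $m\to0$ as $H\to\infty$, we can choose $H_0\ge2$ so that $c_1m\le1/2$ for all $H\ge H_0$. In particular, $m\le1/2$ and $\gamma\ge1/2$. Define

$$\ell=\frac{HML}{16N},\qquad \eta=\max\big\{c_1m,\ \min\{\tfrac12,\sqrt\ell\}\big\},\qquad p=\frac\lambda4\min\Big\{1,\frac{\ell}{\eta^2}\Big\},\qquad q=\frac{1-m}{M-m}.$$

Then $\eta\le1/2$, $p\eta^2\le\ell$, $q\le1/M$ and $qM+(1-q)m=1$. Considering the two possible values of $\eta$ gives

$$p\eta\ge\frac\lambda4\min\Big\{\frac12,\ \sqrt\ell,\ \frac{\ell}{c_1m}\Big\}.\tag{8}$$

**Instances.** Let $\mathcal E\subset\{\pm1\}^{k/2}$ consist of the rows of a Hadamard matrix of order $k/2$ and their negatives. The states are a root $o$, decision states $x^1,\dots,x^{k/2}$, a large set $Y$ of relay states, and absorbing states $z_+,z_-,z_0,z_1$. The actions are $\pm1$.

An instance is indexed by $\epsilon\in\mathcal E$ and a partition of $Y$ into equal halves $Y_+$ and $Y_-$. Its transitions are as follows.

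- At $o$, action $+1$ leads to a uniform decision state and action $-1$ leads to $z_0$.
- At $x^j$, action $a$ leads to a uniform state of $Y_{a\epsilon_j}$.
- From $Y_\pm$, both actions lead to $z_\pm$.

The behavior policy plays $+1$ at $o$ with probability $q$. It plays $a$ at $x^j$ with probability $(1+\eta a\epsilon_j)/2$, and it is uniform elsewhere. Let $\pi_\epsilon$ be the same policy with $qM$ in place of $q$, and let $\Pi=\{\pi_\epsilon:\epsilon\in\mathcal E\}$.

Define $w$, $r$ and $V^*$ by the table below.

| State | $w$ | $r$ | $V^*$ |
|---|---|---|---|
| $o$ | $M$ for $a=+1$; $m$ for $a=-1$ | $0$ | $-(1+\gamma+\gamma^2)f'(M)$ |
| $x^j$ | $M$ | $0$ | $-(1+\gamma)f'(M)$ |
| $y\in Y$ | $M$ | $0$ | $-f'(M)$ |
| $z_+$ | $1+\lambda$ | $f'(1+\lambda)$ | $0$ |
| $z_-$ | $1+\lambda/2$ | $f'(1+\lambda/2)$ | $0$ |
| $z_0$ | $1-\lambda$ | $f'(1-\lambda)+V^*(z_0)/H$ | $(V^*(o)-RH/8)/\gamma$ |
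| $z_1$ | $1$ | $0$ | $0$ |

The assumption $f'(M)\le RH/24$ gives $-RH/2\le V^*(z_0)<0$. Thus $r(z_0)\in[-R,0)$, while $r(z_\pm)\in(0,R/2]$.

Set $\mu_0(o)=p$. Under the behavior policy, trajectories from $o$ contribute occupancy $\phi_\pm=pq\gamma^3(1\pm\eta)/2$ to $z_\pm$ and $\phi_0=p(1-q)\gamma$ to $z_0$. Under $\pi_\epsilon$, they contribute $M\phi_\pm$ and $m\phi_0$. Set

$$\mu_0(z_\pm)=\phi_\pm\frac{M-w(z_\pm)}{w(z_\pm)-1},\qquad\mu_0(z_0)=\phi_0\frac{1-\lambda-m}{\lambda}.$$

These masses are nonnegative and sum to at most $3p/\lambda$. Since $p+3p/\lambda<1$, we can put the remaining initial mass on $z_1$.

By construction, $d^{\pi_\epsilon}=wd^O$. The table gives $u=f'(w)$ at every pair except $(o,-1)$, where $u=-RH/8$ and $w=f_\star'(u)$. So (3) holds, and $\pi_\epsilon$ solves (P) by Appendix A.1. None of $r,\mu_0,V^*,w,\Pi$ depends on $\epsilon$ or on the partition.

**Regret.** For a policy $\pi$, let

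$$\rho_\epsilon(\pi)=\frac2k\sum_j\epsilon_j\big(\pi(+1\mid x^j)-\pi(-1\mid x^j)\big).$$

Its return from $o$ after action $+1$ is $U(\rho_\epsilon(\pi))$, where

$$U(\rho)=\frac{\gamma^3H}{2}\big(r(z_+)+r(z_-)+\rho\Delta\big)\in(0,RH].$$

Its return after action $-1$ lies in $[-RH,0)$. Hence $V^\pi(o)\le U(\rho_\epsilon(\pi))$. The policy $\pi_\epsilon$ plays $-1$ at $o$ with probability at most $m$, so $V^{\pi_\epsilon}(o)\ge U(\eta)-2mRH$.

Say that the learner *succeeds* on $\epsilon$ if $\rho_\epsilon(\hat\pi)>\eta/2$. On failure,

$$J(\pi_\epsilon)-J(\hat\pi)\ge pH\Big(\frac{\Delta\eta}{32}-2mR\Big)\ge\frac{\Delta}{64}Hp\eta.\tag{9}$$

By (8), this is the bound in part (a). It remains to show that on some instance, failure has probability greater than $\delta$.

**Hiding the partition.** Draw the partition uniformly at random. *Mask* the sample by replacing every relay state with one common symbol.

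The sample contains at most $N$ relay states. They are distinct with probability at least $1-N^2/|Y|$, even conditionally on the masked sample. Given the masked sample and distinctness, symmetry under permutations of $Y$ makes them a uniform tuple of distinct elements. The sample is therefore within total variation $2N^2/|Y|$ of the masked sample filled in with independent uniform labels.

It thus suffices to treat randomized learners that see only the masked sample, and to bound their failure probability from below by a number greater than $\delta$ that does not depend on $|Y|$. We then take $|Y|$ large and fix a partition that is at least as hard as the average.

Let $P_\epsilon$ be the law of the masked sample. It depends on $\epsilon$ only through the actions at decision states. These states have total mass $b=(1-\gamma)\gamma pq\le p/(HM)$ under $d^O$. Hence

$$I:=Nb\eta^2\le L/16 .$$

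**Case $k\le1/\delta$.** Here $L\le2\ln(1/\delta)$. Since $\eta\le1/2$,

$$\mathrm{KL}(P_\epsilon\|P_{-\epsilon})=Nb\eta\ln\frac{1+\eta}{1-\eta}\le3I\le\tfrac38\ln(1/\delta).$$

No policy succeeds on both $\epsilon$ and $-\epsilon$. By the Bretagnolle–Huber inequality, one of the two failure probabilities is at least $\delta^{3/8}/4$. This exceeds $\delta$ because $\delta\le1/16$.

**Case $k>1/\delta$ and $k\ge(64N)^2$.** Here $L\le2\ln k$. Let $P_0$ be the law obtained by making the actions at decision states uniform and leaving the rest of the masked law unchanged. Then

$$\mathbb E_{P_0}\big[(dP_\epsilon/dP_0)^2\big]=(1+b\eta^2)^N\le e^I\le k^{1/8}.$$

By orthogonality, the squares $\rho_\epsilon(\pi)^2$ sum to at most $1$ over the Hadamard rows. So any policy succeeds on at most $4/\eta^2$ elements of $\mathcal E$. This number is at most $16N$, because $\eta^2\ge\min\{1/4,\ell\}\ge1/(4N)$. By Cauchy–Schwarz,

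$$\frac1k\sum_\epsilon P_\epsilon(\text{success on }\epsilon)\le\Big(\frac{k^{1/8}}k\sum_\epsilon P_0(\text{success on }\epsilon)\Big)^{1/2}\le\big(16Nk^{-7/8}\big)^{1/2}\le\frac12 .$$

Some failure probability is therefore at least $1/2>\delta$. This proves (a).

**Part (b).** Use the same construction with $\eta=\min\{1/2,\sqrt\ell\}$, so that $p=\lambda/4$. Every policy in $\Pi$ plays $+1$ at $o$ with the same probability $qM\ge1/2$. On failure, the regret is therefore at least

$$p\,qM\,\gamma^3H\Delta\eta/4\ge\Delta Hp\eta/64 .$$

Thus (9) holds without the condition $\eta\ge c_1m$. The bounds on the failure probability are unchanged. ∎

### B.4 Proof of Theorem 4.5

Let $L'=\ln(4|\mathcal V||\mathcal W||\Pi|/\delta)$. Let $\underline c$ and $\bar c$ be the minimum and maximum of $f''$ on $[w_{\min},M]$. Below, $C_0$ and $C_1$ are polynomial in the quantities listed in the theorem.

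**Step 1: learning the weights.** We use a penalized moment test, in the style of [16], together with the monotonicity of the on-policy temporal-difference operator [17].

Put $\beta=1/(2\bar cH)$. For $\vartheta=(V,\omega)$ and $\vartheta'=(V',\omega')$ in $\mathcal V\times\mathcal W$, write

$$v=V-V',\qquad e=\omega-\omega',\qquad\psi_{\vartheta,\vartheta'}=\frac{\underline c}2e^2+\frac\beta{4H}v^2 .$$

For a transition $(x,a,x')$, define

$$Z_{\vartheta,\vartheta'}=(e+\beta v)\big(f'(\omega)-r-\gamma V(x')+V\big)-(\omega-1)\big(v-\gamma v(x')\big)-\tfrac12\psi_{\vartheta,\vartheta'},$$

where functions without arguments are evaluated at $(x,a)$. Let $\bar Z$ denote the sample mean. Choose $\hat\vartheta=(\hat V,\hat w)$ to minimize $\max_{\vartheta'}\bar Z_{\vartheta,\vartheta'}$ over $\vartheta$.

Let $\vartheta^*=(V^*,w)$ and $\Psi(\vartheta)=d^O[\psi_{\vartheta,\vartheta^*}]$. Since $d^*$ and $d^O$ both satisfy (2),

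$$d^O[(w-1)(v-\gamma\mathcal Tv)]=0\quad\text{for every }v.\tag{10}$$

As $w>0$, conditions (3) and (10) give $\mathbb EZ_{\vartheta^*,\vartheta}=-\Psi(\vartheta)/2$.

For the other order, put $\zeta=f'(\omega)-f'(w)$. The same two conditions give

$$\mathbb EZ_{\vartheta,\vartheta^*}+\tfrac12\Psi(\vartheta)=d^O\big[e\zeta+\beta v\zeta+\beta v(v-\gamma\mathcal Tv)\big].$$

By (2), $d^O[\gamma\mathcal T(v^2)]\le d^O[v^2]$. Combining this with $2v\,\mathcal Tv\le v^2+\mathcal T(v^2)$ gives

$$d^O[v(v-\gamma\mathcal Tv)]\ge d^O[v^2]/(2H).$$

Pointwise, we also have

$$v\zeta\ge-\frac{v^2}{4H}-H\zeta^2,\qquad\beta H\zeta^2\le\frac{e\zeta}2,\qquad e\zeta\ge\underline c\,e^2 .$$

Together these yield $\mathbb EZ_{\vartheta,\vartheta^*}\ge\Psi(\vartheta)/2$.

In either order, $|Z|\le C_0(|e|+|v(x)|+\gamma|v(x')|)$. Using $d^O[\gamma\mathcal T(v^2)]\le d^O[v^2]$ again, we obtain $|Z|\le C_1$ and $\mathbb EZ^2\le C_1\Psi(\vartheta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, every $\vartheta$ satisfies

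$$\bar Z_{\vartheta^*,\vartheta}\le\frac{4C_1L'}N,\qquad\bar Z_{\vartheta,\vartheta^*}\ge\frac{\Psi(\vartheta)}4-\frac{4C_1L'}N .$$

The definition of $\hat\vartheta$ then forces $\Psi(\hat\vartheta)\le32C_1L'/N$. Hence

$$d^O[(\hat w-w)^2]\le\frac{64C_1L'}{\underline c\,N}.\tag{11}$$

**Step 2: shifted regression.** The shift $t=w_{\min}/2$ is admissible. For $\omega\in\mathcal W$, let $\nu^\omega=(\omega-t)d^O/(1-t)$. Let $\Pi_\omega$ consist of the policies proportional to

$$\pi\cdot(\omega-t)/\omega',\qquad\pi\in\Pi,\ \omega'\in\mathcal W .$$

The choice $(\pi,\omega')=(\pi^*,w)$ gives the conditional action distribution of $\nu^\omega$. So Lemma B.3 applies to each fixed $\omega$.

The learner returns a maximizer $\hat\pi$ over $\Pi_{\hat w}$ of the log-likelihood weighted by $\hat w-t$. By Lemma B.3 and a union bound over $\omega$, with probability at least $1-\delta/2$,

$$h^2(\nu^{\hat w},\hat\pi)\le\frac{4M\ln(2|\Pi||\mathcal W|^2/\delta)}N\le\frac{8ML'}N.\tag{12}$$

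Marginalizing over actions does not increase the Hellinger distance. The triangle inequality therefore gives

$$h(\nu^w,\hat\pi)\le h(\nu^{\hat w},\hat\pi)+2\big\|\sqrt{\nu^w}-\sqrt{\nu^{\hat w}}\big\|_2 .$$

Since $w-t\ge t$ and $\hat w-t\ge t$,

$$\big\|\sqrt{\nu^w}-\sqrt{\nu^{\hat w}}\big\|_2^2\le\frac{d^O[(\hat w-w)^2]}{2t}.$$

Now $\nu^w=\nu_t$, so (11) and (12) yield

$$h^2(\nu_t,\hat\pi)\le\Big(16M+\frac{256\,C_1}{\underline c\,t}\Big)\frac{L'}N .$$

The second bound of Proposition 4.1 completes the proof. ∎
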